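# Differentiable Programs with Integration and Optimization Can Be Nowhere Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of nonsmooth automatic differentiation rests on the fact that programs built from analytic primitives and branching are piecewise analytic. This remains true with higher-order functions and recursion. We show that it fails once programs can integrate, as they can in the language λ_S of Sherman, Michel and Carbin.

We give a total, locally Lipschitz λ_S program with two real inputs that uses only polynomial arithmetic, maximization and two layers of integration. On an open quadrant it is infinitely differentiable, its Taylor series diverges at every point, and it agrees with no analytic function on a set of positive measure. One layer of integration is not enough for this.

The program lies in Denjoy's quasianalytic class, whose $k$th derivatives grow at most like $(Ck\log k)^k$. We prove that this whole class is forced. One higher-order program in each dimension, applied to arbitrary analytic functions, produces exactly the Denjoy germs, up to an analytic change of coordinates. As a consequence of the first result, no o-minimal expansion of the real field with analytic cell decomposition is closed under parametric integration.

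## 1 Introduction

The language λ_S [21] lets a programmer nest integrals, maxima and nonsmooth operations such as ReLU, and then ask for derivatives of any order. It represents a function by its tower of derivatives, viewed as a power series at each input. To design or analyze such a language, one needs to know which functions its programs denote.

Without integration there is a good answer. Programs with analytic primitives are *piecewise analytic*: the domain splits into countably many pieces, and on each piece the program agrees with an analytic function [16]. This persists under higher-order functions and recursion [11]. It also holds for arbitrary maximization together with one layer of integration (Proposition 3.1). Since integration usually improves regularity, one might expect it for all total, locally Lipschitz programs.

Consider, however, the mean response of one logistic neuron to a Weibull input $T$ of shape $\alpha$:

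$$P(\alpha,z)=\mathbb E\big[\mathbf 1_{T\ge1}\operatorname{sigmoid}(T-\log z)\big]=\int_1^\infty\frac{e^{-s}\,ds}{1+z\,e^{-s^{1/\alpha}}}. \tag{1}$$

On the quadrant $\mathcal Q=(1,\infty)\times(0,\infty)$, this function is computed by a short λ_S program that needs neither exponentials nor division. We prove that it is smooth on $\mathcal Q$ and analytic at no point of $\mathcal Q$.

**Approach.** The integrand in (1) has two exponential scales, $e^{-s}$ and $e^{-s^{1/\alpha}}$. An imaginary perturbation $\delta$ of $\alpha$ rotates the second exponent by an angle of order $\delta\log s$. So the part of the integral that has weight $e^{-s}$ extends to a complex strip of width about $1/\log s$. This gives derivative bounds of order $(Ck\log k)^k$.

We show in two ways that the logarithm is unavoidable. For $P$, we expand in $z$ and find complex points near the real axis at which the coefficients are superexponentially large. For general integrands, an exact Gamma-function identity converts analytic data of size $e^{O(N)}$ into a pure wave of frequency $N\log N$.

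**Contributions.**

1. *A nowhere analytic program* (Theorem 5.3). The Taylor series of $P$ diverges at every point of $\mathcal Q$. For almost every $z$, the rate $(k\log k)^k$ is attained along a subsequence, up to exponential factors, on every interval of $\alpha$. The program has two layers of integration, which is the minimum.

2. *A representation theorem* (Theorem 6.2). A germ is in Denjoy's class if and only if it is obtained by applying a fixed higher-order program to an analytic function and substituting an analytic map. This result is local, and it allows arbitrary analytic primitives.

3. *Consequences for semantics and tame geometry* (§7). No model in which total first-order maps are piecewise analytic can interpret polynomial arithmetic, ReLU and integration. Every structure on the real field that contains the restricted analytic functions and is closed under integration defines all restricted Denjoy functions.

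## 2 An Introduction to the Two Programs

In λ_S, `integral01` and `max01` integrate and maximize a function over $[0,1]$. Figure 1 defines a first-order program `P` and a higher-order program `U`.

```
let ent w   = 3/2 * w² - 2 * integral01 (λ s ⇒ integral01 (λ t ⇒ max 0 (w - s*t)))
let ex p q  = max01 (λ w ⇒ q * (w² - 2 * ent w) - p * w²)
let quo p q = max01 (λ w ⇒ 2*p*w - q * w²)
let pow a u = ex (- a * ent u) (u²)
let flat u  = quo (ex (1/2) u) (u²)
let ker α u = 10⁴ * α * quo (ex (u²/2) (pow α u)) (10⁴ * pow (3*α + 4) u)

let P α z = integral01 (λ u ⇒ u * ker α u * quo 1 (1 + z * flat u))
let U φ α = integral01 (λ u ⇒ integral01 (λ w ⇒
              ker α u * ex w u * φ (α, w, flat u)))
```

*Figure 1. The two programs. Fractions are rational constants.*

**Proposition 2.1.** For $0<u\le1$, $a\ge0$, $p\ge0$, $q>0$ and $\alpha\ge1$,

$$\mathrm{ent}(u)=u^2\log u,\qquad \mathrm{ex}(p,q)=qe^{-p/q},\qquad \mathrm{quo}(p,q)=p^2/q\quad(\text{if }p\le q),$$

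$$\mathrm{pow}(a,u)=u^{a+2},\qquad \mathrm{flat}(u)=e^{-1/u},\qquad \mathrm{ker}(\alpha,u)=\alpha u^{-\alpha-2}e^{-u^{-\alpha}}.$$

On $\mathcal Q$, the program `P` computes (1).

*Proof.* The set $\{st<v\}$ has area $v-v\log v$ in the unit square. So the double integral in $\mathrm{ent}(u)$ equals
$$\int_0^u(v-v\log v)\,dv=\tfrac34u^2-\tfrac12u^2\log u.$$

With $y=w^2$, `ex` maximizes the concave function $q(y-y\log y)-py$. The maximum is at $y=e^{-p/q}$. The maximum in `quo` is at $w=p/q$. The formula for `pow` follows, and so does the one for `flat`, since $ue^{-1/(2u)}\le u^2$.

In `ker`, the arguments of `quo` are $u^{\alpha+2}e^{-s/2}$ and $10^4u^{3\alpha+6}$, where $s=u^{-\alpha}\ge1$. The first is at most the second, because
$$u^{-2\alpha-4}e^{-s/2}\le s^6e^{-s/2}\le(12/e)^6<10^4.$$

Finally, the substitution $s=u^{-\alpha}$ turns $u\,\mathrm{ker}(\alpha,u)\,du$ into $e^{-s}ds$ on $[1,\infty)$. ∎

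**Remark 2.2.** At the price of more layers of integration, `max01` can be removed. On the ranges above,
$$\mathrm{ex}(p,q)=9\int_0^1\big(-q\,\mathrm{ent}(w)-\tfrac13pw^2\big)_+\,dw,\qquad \mathrm{quo}(p,q)=2\int_0^1(p-qw)_+\,dw.$$
So $P$ is also computed by a program that uses only polynomial arithmetic, ReLU and `integral01`.

## 3 Syntax and Semantics

We need only a total fragment of λ_S with its ordinary real-valued semantics. *Core programs* are generated by

$$e::=x\ \mid\ r\ \mid\ e+e\ \mid\ e\cdot e\ \mid\ \max(e,e)\ \mid\ \max_{t\in[0,1]}e\ \mid\ \int_{[0,1]^k}e\,dt\qquad(r\in\mathbb Q).$$

Each construct preserves local Lipschitz continuity, so core programs denote total, locally Lipschitz functions.

A *program with analytic primitives* may also contain $\varphi(e_1,\dots,e_k)$. Here $\varphi$ must be real analytic on an open set containing all values taken by its arguments, as the inputs range over a given open set and the bound variables range over $[0,1]$.

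The *depth* of $\int_{[0,1]^k}e\,dt$ is one more than the depth of $e$. Every other construct has the largest depth of its arguments, and variables and constants have depth zero. Thus depth counts layers of integration. After unfolding definitions, the six auxiliary programs in Figure 1 have depth one, and `P` and `U` have depth two.

The next statement follows from known results.

**Proposition 3.1.** A program with analytic primitives of depth at most one is analytic on a dense open subset of full measure in its domain.

*Proof.* Restrict the inputs to a compact box. Each integrand has depth zero, so it is bounded and globally subanalytic. Parametric integrals of such functions are piecewise polynomials in subanalytic functions and their logarithms [4, 3]. They are therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. The other constructs preserve definability. A function definable in $\mathbb R_{\mathrm{an,exp}}$ is analytic on each cell of a finite analytic cell decomposition [9]. ∎

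## 4 Denjoy's Class

### 4.1 Preliminaries

Put $L(x)=\log(e+x)$. The function $x/L(x)$ is increasing on $[0,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A smooth function $f$ on an open subset of $\mathbb R^d$ belongs to *Denjoy's class* $\mathcal D$ if, on each compact subset, there are $A,\rho>0$ such that

$$|\partial^\nu f|\le A\,\nu!\,\big(\rho L(|\nu|)\big)^{|\nu|}\qquad\text{for all multi-indices }\nu. \tag{2}$$

This class is a vector space containing the analytic functions. By Denjoy's theorem [6] it is *quasianalytic*: a function in $\mathcal D$ whose derivatives all vanish at a point is zero near that point. The several-variable case follows by restricting to lines.

We use two other classical facts.

*Two-constants theorem* [19]. Let $\Omega\subset\mathbb C$ be a bounded domain, let $Z\subset\Omega\cap\mathbb R$ be compact with positive Lebesgue measure, and let $Y\subset\Omega$ be compact. There is $\eta\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies
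$$\sup_Y|h|\le\big(\sup_Z|h|\big)^\eta\big(\sup_\Omega|h|\big)^{1-\eta}.$$

*Chebyshev expansions* [22]. Let $h$ be holomorphic and bounded by $M$ inside an ellipse whose foci are the endpoints of an interval $I$. Then its $m$th Chebyshev coefficient on $I$ is at most $2Me^{-cm}$ in modulus, where $c>0$ depends only on the ellipse. The expansion converges to $h$ inside the ellipse.

### 4.2 Substitution and Fourier Decay

For $m\in\mathbb Z^d$, write $\|m\|=\max_i|m_i|$.

**Lemma 4.1.**

(a) Let $f$ satisfy (2) on a compact set $X$. Let $\psi$ be analytic near a compact set $X'$, with $\psi(X')\subseteq X$. Then $f\circ\psi$ satisfies (2) on $X'$ with constants $A'$ and $C\rho$, where $C$ depends only on $\psi$ and $X'$.

(b) If $h$ is $2\pi$-periodic in each variable and satisfies (2), then its Fourier coefficients satisfy
$$|\hat h(m)|\le A'\exp\Big(-\frac{\|m\|}{e\rho L(\|m\|)}\Big).$$

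*Proof.* (a) The map $\psi$ extends holomorphically to polydiscs of a fixed radius around the points of $X'$, with a common Lipschitz constant $\Lambda>0$ in the maximum norm. Fix $x\in X'$ and put $k=|\nu|$. Let $p$ be the Taylor polynomial of $f$ of degree $k$ at $\psi(x)$.

By (2), $|p|\le2^dA$ on the polydisc of radius $1/(2\rho L(k))$ around $\psi(x)$. For large $k$, Cauchy's estimate gives
$$|\partial^\nu(f\circ\psi)(x)|=|\partial^\nu(p\circ\psi)(x)|\le2^dA\,\nu!\,(2\Lambda\rho L(k))^k.$$
The finitely many other orders are absorbed into $A'$.

(b) Integrate by parts $k$ times in a coordinate with $|m_i|=\|m\|$. This gives $|\hat h(m)|\le A\,(k\rho L(k)/\|m\|)^k$. For large $\|m\|$, take $k=\lfloor\|m\|/(e\rho L(\|m\|))\rfloor\le\|m\|$. The bound is then at most $Ae^{-k}$. ∎

### 4.3 Integrals with Several Exponential Scales

**Proposition 4.2.** Let $\Phi(x,w,y)$ be analytic near $\{x_0\}\times[0,1]^d\times[0,1/e]^d$. Let $\beta_1,\dots,\beta_d$ be positive and analytic near $x_0$, and let $\mu$ be a finite measure on $[0,1]^d$. Put $t_i=s_i^{\beta_i(x)}$. Then
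$$f(x)=\int_{[1,\infty)^d}\int e^{-\sum_i(s_i+w_it_i)}\,\Phi(x,w,e^{-t_1},\dots,e^{-t_d})\,d\mu(w)\,ds$$
belongs to $\mathcal D$ near $x_0$.

*Proof.* Fix $s$ and put $S=\sum_is_i$. Let $x$ be real and near $x_0$. Let $x'$ be complex with $|x'-x|\le\delta/L(S)$, where $\delta>0$ is small.

The corresponding exponents satisfy $t_i'=t_i(1+O(\delta))$, uniformly in $s$. Hence $\operatorname{Re}t_i'\ge t_i/2$ and
$$|e^{-t_i'}-e^{-t_i}|\le C\delta\,t_ie^{-t_i/2}\le C\delta.$$
So for a fixed small $\delta$, the integrand is holomorphic in $x'$ and bounded by $Ce^{-S}$. By Cauchy's estimate, its derivative $\partial_x^\nu$ of order $k\ge1$ is at most $C\nu!\,(CL(S))^ke^{-S}$.

Concavity gives $L(S)\le L(2k)+S/(2k)\le L(2k)(1+S/(2k))$. Therefore
$$L(S)^k\le(2L(k))^ke^{S/2}.$$
We may differentiate under the integral, and integrating in $s$ gives (2). ∎

## 5 A First-Order Program That Is Nowhere Analytic

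Expanding (1) for $|z|<e$ gives

$$P(\alpha,z)=\sum_{n\ge0}(-z)^nG_n(1/\alpha),\qquad G_n(\beta)=\int_1^\infty e^{-s-ns^\beta}\,ds. \tag{3}$$

Each $G_n$ is holomorphic in the strip $0<\operatorname{Re}\beta<1$ and is at most $1$ for real $\beta$. We first show that it is very large close to the real axis.

### 5.1 Growth off the Real Axis

**Lemma 5.1.** Let $b\in(0,1)$. For all large $n$ there is $\beta_n\in\mathbb C$ with
$$|\beta_n-b|\le\frac C{\log n}\qquad\text{and}\qquad|G_n(\beta_n)|\ge\exp\big(c\,n^{1/(1-b)}\big).$$

*Proof.* Let $\beta$ range over a small closed disc around $b$. Extending the integral in (3) to $[0,\infty)$ changes it by at most $e^n$. Termwise integration then gives
$$G_n(\beta)=\sum_{j\ge1}\tau_j+O(e^n),\qquad\tau_j=\frac{(-n)^j\,\Gamma(1+\beta j)}{j!}.$$
By Stirling's formula,
$$\tau_{j+1}/\tau_j=-n\beta^\beta j^{\beta-1}e^{\varepsilon_j},\qquad|\varepsilon_j|\le C/j,$$
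uniformly in $\beta$.

*Aligning the largest terms.* Put $a=1-b$ and $J=\lfloor(nb^b)^{1/a}\rfloor$, and consider
$$H(\beta)=\log n+\beta\log\beta+(\beta-1)\log J-i\pi.$$
On the disc, $H(\beta)=(\beta-b)\log J+O(1)$. By Rouché's theorem, $H$ has a zero $\beta_n=b+O(1/\log J)$. From now on $\beta=\beta_n$. Then $n\beta^\beta J^{\beta-1}=-1$, so
$$\tau_{j+1}/\tau_j=(j/J)^{\beta_n-1}e^{\varepsilon_j}.$$

Let $\Lambda_j$ be the sum of $|\log(l/J)|$ over the integers $l$ with $\min(j,J)\le l<\max(j,J)$. Then

$$\tau_j/\tau_J=\exp\big(-(1-\beta_n)\Lambda_j+r_j\big), \tag{4}$$

where $|r_j|\le C\sum1/l$, summed over the same $l$.

*Summing.* Write $j=J+k$. If $|k|\le J^{3/5}$, then $\Lambda_j=k^2/(2J)+o(1)$ and $r_j=o(1)$, uniformly in $k$. If $|k|>J^{3/5}$, then $\Lambda_j\ge c|k|J^{-2/5}$ and $|r_j|\le C\log(J+|k|)$.

Since $\operatorname{Re}(1-\beta_n)\ge a/2$, the second range contributes $o(1)$ to $\sum_j\tau_j/\tau_J$. Dominated convergence in the first range gives
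$$J^{-1/2}\sum_{j\ge1}\tau_j/\tau_J\ \longrightarrow\ \int_{\mathbb R}e^{-ax^2/2}\,dx>0.$$
Hence $|\sum_{j\ge1}\tau_j|\ge|\tau_J|$ for large $n$.

Finally, $\Lambda_1=J+O(\log J)$ and $|\tau_1|\ge c$, so (4) gives $|\tau_J|\ge e^{aJ/3}$. Since $J\asymp n^{1/a}$ and $1/a>1$, this dominates the error $O(e^n)$. ∎

### 5.2 A Lower Bound for Polynomial Approximation

For a nondegenerate compact interval $I\subset(1,\infty)$, let $E_m(z,I)$ be the uniform distance on $I$ from $P(\cdot,z)$ to the polynomials of degree at most $m$.

**Proposition 5.2.** For almost every $z>0$ the following holds. For every such interval $I$, there is a constant $K$ with
$$E_m(z,I)\ge e^{-Km/L(m)}\qquad\text{for infinitely many }m.$$

*Proof.* It suffices to treat one interval $I=[\alpha_0-r,\alpha_0+r]$ with rational endpoints. Suppose the claim fails on a set of $z$ of positive measure. For each such $z$ and each integer $K$, there is $A$ such that $E_m(z,I)\le Ae^{-Km/L(m)}$ for all $m$.

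For fixed $K$ and $A$, this condition is closed in $z$. For each $K$, choose $A$ large and discard the $z$ that violate it, so that the total measure discarded is small. We obtain a compact set $Z\subset(0,\infty)$ of positive measure on which $A$ depends only on $K$. Below, $A_K$ denotes constants independent of $z$, $m$ and $n$.

*Moving the bound to the unit circle.* Let $c_m(z)$ be the $m$th Chebyshev coefficient of $P(\cdot,z)$ on $I$. For $m\ge1$ we have $|c_m(z)|\le2E_{m-1}(z,I)$. Hence $|c_m|\le A_Ke^{-Km/L(m)}$ on $Z$, for every $K$.

By (1), the functions $c_m$ are holomorphic on $\mathbb C\setminus(-\infty,-e]$. They are bounded uniformly in $m$ on an open rectangle containing $Z$ and the closed unit disc. Since $K$ is arbitrary, the two-constants theorem gives the same family of bounds on $|z|=1$.

Let $g_{n,m}$ be the $m$th Chebyshev coefficient of $\alpha\mapsto G_n(1/\alpha)$ on $I$. Cauchy's estimate in (3) yields

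$$|g_{n,m}|\le A_Ke^{-Km/L(m)}\qquad\text{for all }n,m,K. \tag{5}$$

*A bound for large $m$.* Fix a closed ellipse around $I$, with foci at its endpoints, on which $0<\operatorname{Re}(1/\alpha)\le b'<1$. Put $p=1/(1-b')$. On this ellipse,
$$|G_n(1/\alpha)|\le\int_1^\infty e^{-s+ns^{b'}}ds\le e^{Cn^p}\qquad(n\ge1).$$
Therefore

$$|g_{n,m}|\le2e^{Cn^p-cm}. \tag{6}$$

*The contradiction.* Take $\beta_n$ from Lemma 5.1 with $b=1/\alpha_0$, and put $\xi_n=(1/\beta_n-\alpha_0)/r$. Then $\xi_n=O(1/\log n)$. So the Chebyshev polynomials satisfy
$$|T_m(\xi_n)|=|\cos(m\arccos\xi_n)|\le e^{C_1m/\log n}.$$

Choose $K\ge(p+2)C_1$, and let $n$ be large. For $m\le n^{p+1}$ we have $L(m)\le(p+2)\log n$, so (5) gives $|g_{n,m}T_m(\xi_n)|\le A_K$. By (6), the terms with $m>n^{p+1}$ have total size $o(1)$. Thus
$$|G_n(\beta_n)|=\Big|\sum_mg_{n,m}T_m(\xi_n)\Big|=O(n^{p+1}).$$
This contradicts Lemma 5.1. ∎

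### 5.3 The Derivative Tower of $P$

**Theorem 5.3.** The function $P$, computed by a core program of depth two, has the following properties on $\mathcal Q=(1,\infty)\times(0,\infty)$.

(a) It belongs to $\mathcal D$. In particular, it is infinitely differentiable.

(b) For almost every $z>0$ and every nondegenerate compact interval $I\subset(1,\infty)$,
$$0<\limsup_{k\to\infty}\frac{\big(\sup_I|\partial_\alpha^kP(\cdot,z)|\big)^{1/k}}{k\log k}<\infty.$$
For these $z$, the function $P(\cdot,z)$ is analytic at no point of $(1,\infty)$.

(c) If $h$ is analytic on an open subset of $\mathcal Q$, then the set where $P=h$ has measure zero.

(d) At every point of $\mathcal Q$, the Taylor series of $P$ has radius of convergence zero.

*Proof.* (a) Apply Proposition 4.2 with $d=1$, $x=(\alpha,z)$, $\beta_1=1/\alpha$ and $\Phi=1/(1+zy)$, taking $\mu$ to be the point mass at $0$.

(b) The limit superior is finite by (a). Suppose it is zero. Then $P(\cdot,z)$ satisfies (2) on $I=[\alpha_0-r,\alpha_0+r]$ for every $\rho>0$, with $A$ depending on $\rho$.

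Apply Lemma 4.1 to $P(\alpha_0+r\cos\theta,z)$. It shows that the Chebyshev coefficients are $O(e^{-Km/L(m)})$ for every $K$. Summing the tail gives the same family of bounds for $E_m(z,I)$. Proposition 5.2 excludes this for almost every $z$, simultaneously for all $I$. The last assertion follows because the limit superior is zero for a function analytic near $I$.

(c) Suppose the set has positive measure. By Fubini's theorem, for a set of $z$ of positive measure, the zeros of $(P-h)(\cdot,z)$ accumulate at a point of its domain. All derivatives in $\alpha$ vanish at that point. By quasianalyticity, $P(\cdot,z)=h(\cdot,z)$ on an interval. This contradicts (b).

(d) If the Taylor series converged near a point, its sum $h$ would be analytic, and all derivatives of $P-h\in\mathcal D$ would vanish at that point. Then $P=h$ nearby, contradicting (c). ∎

## 6 A Higher-Order Program That Generates Denjoy's Class

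We now determine what the program `U` produces as its argument ranges over analytic functions. Its $d$-dimensional version is the depth-two program
$$U_d[\varphi](\alpha)=\int_{[0,1]^{2d}}\prod_{i=1}^d\mathrm{ker}(\alpha_i,u_i)\,\mathrm{ex}(w_i,u_i)\cdot\varphi\big(\alpha,w,\mathrm{flat}(u_1),\dots,\mathrm{flat}(u_d)\big)\,du\,dw.$$

In the proofs we use the coordinates $\beta_i=1/\alpha_i$, both for $U_d[\varphi]$ and for the first argument of $\varphi$. By Proposition 2.1,

$$U_d[\varphi](\beta)=\int_{[1,\infty)^d}\int_{[0,1]^d}e^{-\sum_i(s_i+w_it_i)}\,\varphi(\beta,w,e^{-t_1},\dots,e^{-t_d})\,dw\,ds,\qquad t_i=s_i^{\beta_i}. \tag{7}$$

Write $U=U_1$, and extend (7) to complex-valued $\varphi$ by linearity. A factor that depends only on $\beta$ can be moved through $U$.

### 6.1 Pure Waves

On a fixed complex neighborhood of a real point, $e^{i\lambda\beta}$ has size $e^{c|\lambda|}$. The next proposition produces this wave exactly from much smaller analytic data.

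**Proposition 6.1.** There are a constant $C$ and an open complex disc $\Delta$ centered at $1/2$ with the following property. Put
$$W=\Delta\times\{w\in\mathbb C:\operatorname{dist}(w,[0,1])<\tfrac12\}\times\{y\in\mathbb C:|y|<\tfrac12\}.$$
For every $\lambda\in\mathbb R$ there is a holomorphic function $\varphi_\lambda$ on $W$ such that
$$U[\varphi_\lambda](\beta)=e^{i\lambda\beta}\quad(\beta\in\Delta\cap\mathbb R),\qquad\sup_W|\varphi_\lambda|\le C\exp\Big(\frac{C|\lambda|}{L(|\lambda|)}\Big).$$

*Proof.* The function $V=U[1]$ extends holomorphically to $|\beta-1/2|<1/4$, because the integrand in (7) is bounded there by $e^{-s+s^{3/4}}$. It is positive on the real axis. Choose $\Delta$ inside this disc so that $|V|\ge c$ on $\Delta$.

For $\lambda$ in a bounded set, take $\varphi_\lambda=e^{i\lambda\beta}/V(\beta)$. Conjugating both the arguments and the value exchanges $\lambda$ and $-\lambda$. So it remains to treat $\lambda=-N\log N$ for large real $N$.

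*An exact identity.* Define
$$\psi_N(w,y)=\sum_{n\ge1}(n+w)^{iN}y^n.$$
On $W$ we have $\operatorname{Re}(n+w)>0$. So $\psi_N$ is holomorphic there, and $|\psi_N|\le e^{\pi N/2}$.

For $t\ge1$, substitute $v=n+w$ in each term. The resulting integrals over $[n,n+1]$ join up:
$$\int_0^1e^{-wt}\psi_N(w,e^{-t})\,dw=\int_1^\infty v^{iN}e^{-vt}\,dv=\Gamma(1+iN)\,t^{-1-iN}-\int_0^1v^{iN}e^{-vt}\,dv.$$

Set $t=s^\beta$ and integrate against $e^{-s}ds$ over $[1,\infty)$. With $\sigma=1-\beta-iN\beta$, we obtain for real $\beta\in\Delta$

$$U[\psi_N](\beta)=A_N(\beta)-R_N(\beta),\qquad A_N(\beta)=\Gamma(1+iN)\,\Gamma(\sigma), \tag{8}$$

where
$$R_N(\beta)=\Gamma(1+iN)\sum_{k\ge0}\frac{(-1)^k}{k!\,(\sigma+k)}+\int_0^1v^{iN}\int_1^\infty e^{-s-vs^\beta}\,ds\,dv.$$
The series here is the expansion of $\int_0^1e^{-s}s^{\sigma-1}ds$.

*The remainder.* For complex $\beta\in\Delta$ and $N\ge8$, we have $\operatorname{Im}\sigma\le-1$. Also $|\Gamma(1+iN)|\le1$, and the last integrand is bounded by $e^{-s+s^{3/4}}$. So $R_N$ is holomorphic on $\Delta$ and bounded independently of $N$.

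*The main term.* On $\Delta$ we have $|\arg\beta|\le\pi/6$. For large $N$, it follows that $|\arg\sigma|\le3\pi/4$ and $\log\sigma=\log N+O(1)$. Stirling's formula gives, uniformly on $\Delta$,
$$\log\Gamma(\sigma)=-i\beta N\log N+O(N)=i\lambda\beta+O(N).$$
Moreover, $|\Gamma(1+iN)|^2=\pi N/\sinh(\pi N)$. Hence $B_N(\beta)=e^{i\lambda\beta}/A_N(\beta)$ is holomorphic on $\Delta$ and satisfies $|B_N|\le e^{CN}$.

Now put
$$\varphi_\lambda=B_N\cdot(\psi_N+R_N/V).$$
By (8), $U[\varphi_\lambda]=B_NA_N=e^{i\lambda\beta}$. We have $|\varphi_\lambda|\le e^{CN}$ on $W$, and $N\le C|\lambda|/L(|\lambda|)$. ∎

### 6.2 The Representation Theorem

**Theorem 6.2.** For a real function $f$ defined near $x_0\in\mathbb R^d$, the following are equivalent.

(i) The function $f$ belongs to $\mathcal D$ near $x_0$.

(ii) Near $x_0$ we have $f=U_d[\varphi]\circ a$. Here $a$ is an analytic map into $(1,\infty)^d$, and $\varphi$ is real analytic near the compact set $\{a(x_0)\}\times[0,1]^d\times[0,1/e]^d$.

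In (ii), the map $a$ can be chosen to be a local diffeomorphism.

*Proof.* That (ii) implies (i) follows from (7) and Proposition 4.2.

Assume (i). For small $r>0$, the function
$$h(\theta)=f\big(x_0+r(\sin\theta_1,\dots,\sin\theta_d)\big)$$
is defined on $\mathbb R^d$ and periodic. By Lemma 4.1,
$$|\hat h(m)|\le Ce^{-c_0\|m\|/L(\|m\|)}$$
for some $c_0>0$.

For a constant $\varepsilon>0$ to be chosen, define on $W^d$
$$\varphi=\sum_{m\in\mathbb Z^d}\hat h(m)\prod_{j=1}^de^{-i\varepsilon m_j/2}\,\varphi_{\varepsilon m_j}(\beta_j,w_j,y_j).$$
For fixed $\varepsilon$ and large $\|m\|$, we have $L(\varepsilon\|m\|)\ge L(\|m\|)/2$. By Proposition 6.1, the product is then bounded by
$$C^d\exp\big(2dC\varepsilon\|m\|/L(\|m\|)\big),$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $2dC\varepsilon<c_0/2$. The series then converges uniformly, so $\varphi$ is holomorphic on $W^d$.

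The integral (7) commutes with this sum and factorizes on each product. For real $\beta$ near $(\frac12,\dots,\frac12)$,
$$U_d[\varphi](\beta)=\sum_m\hat h(m)\prod_je^{i\varepsilon m_j(\beta_j-1/2)}=h\big(\varepsilon(\beta_1-\tfrac12),\dots,\varepsilon(\beta_d-\tfrac12)\big).$$

The kernel in (7) and the function $h$ are real. So we may replace $\varphi$ by its real part on real arguments, which is real analytic. Finally, define $a$ by
$$\frac1{a_j(x)}=\frac12+\frac1\varepsilon\arcsin\frac{x_j-x_{0,j}}r.$$
This is an analytic local diffeomorphism at $x_0$, and $f=U_d[\varphi]\circ a$ near $x_0$. ∎

## 7 Consequences

### 7.1 Semantics of Differentiable Programs

A function that is *piecewise analytic under analytic partition*, or PAP [16], has the following property. Its domain is a countable union of sets, and on each of them it agrees with an analytic function defined on an open superset.

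**Corollary 7.1.** Some program built from rational constants, $+$, $\times$, ReLU and `integral01` denotes a function that is not PAP, even after modification on a null set. Hence no model whose total first-order maps are PAP can give all these operations their usual meaning.

*Proof.* Combine Remark 2.2 with Theorem 5.3(c). Countably many null sets cannot cover $\mathcal Q$. ∎

Theorem 6.2 says what a replacement must contain. If it admits all analytic primitives together with these operations, then its first-order maps include every Denjoy germ.

### 7.2 Tame Geometry

Call an expansion of the real field *closed under integration* if $x\mapsto\int_0^1f(x,t)\,dt$ is definable whenever $f:B\times[0,1]\to\mathbb R$ is definable and continuous.

**Corollary 7.2.**

(a) There is a family of plane sets, definable in the real exponential field, whose area function is definable in no o-minimal expansion of the real field with analytic cell decomposition.

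(b) No such o-minimal expansion is closed under integration.

(c) Suppose an expansion of the real field defines all restricted analytic functions and is closed under integration. Then it defines $f|_B$ for every compact box $B$ and every $f$ in $\mathcal D$ near $B$.

*Proof.* In a structure with analytic cell decomposition, a definable function on $\mathcal Q$ is analytic on some open set. So by Theorem 5.3, such a structure does not define $P|_{\mathcal Q}$.

For (a), take the region under the integrand of (1). For (b), induction on terms shows that a structure closed under integration defines every core program. For (c), the same induction applies to programs with analytic primitives on compact boxes. Apply Theorem 6.2 on a finite cover of $B$. ∎

Part (a) covers, for example, the Pfaffian closure of $\mathbb R_{\mathrm{an,exp}}$, which has analytic cell decomposition [17].

### 7.3 Evaluation by Differential Equations

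A common way to evaluate a parametric integral is to derive a differential equation for it in the parameter. For $P$, no algebraic equation is available at almost any $z$.

**Corollary 7.3.** For almost every $z>0$, the function $f=P(\cdot,z)$ satisfies no algebraic differential equation on any open subinterval of $(1,\infty)$.

*Proof.* Suppose $\Phi(\alpha,f,\dots,f^{(k)})=0$ on an interval, with $\Phi$ a nonzero real polynomial. Choose $k$ minimal, and then choose the degree in the last variable minimal.

By minimality, the derivative of $\Phi$ in its last variable does not vanish identically along $f$. Near a point where it is nonzero, the implicit function theorem expresses $f^{(k)}$ analytically in terms of $\alpha$ and the lower derivatives. So $f$ is analytic there, contrary to Theorem 5.3(b). ∎

## 8 Discussion

**The role of the shape parameter.** The condition $\alpha>1$ matters. We can rewrite (1) as
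$$P(\alpha,z)=\frac1e-\int_1^\infty\alpha t^{\alpha-1}e^{-t^\alpha}\frac{z}{e^t+z}\,dt.$$
This integral converges locally uniformly for complex $\alpha$ with $\operatorname{Re}\alpha<1$. So the expectation (1) is analytic for $0<\alpha<1$ and nowhere analytic for $\alpha>1$.

**Polynomial representations.** An analytic function can be approximated to $n$ bits on a compact interval by polynomials of degree $O(n)$. By Proposition 5.2, for almost every $z$, degree $o(n\log n)$ does not suffice for $P(\cdot,z)$ on any fixed interval. Splitting the domain into finitely many pieces does not remove this loss.

**What we have not proved.** Theorem 6.2 gives the exact range of $U_d$ and a lower bound on the range of the whole language. We have not shown that every program, or every program of depth two, is in $\mathcal D$ on a dense open set. We also do not decide whether some o-minimal structure without analytic cell decomposition is closed under integration. Finally, our one-variable statements hold for almost every $z$, and the proof does not identify a particular value.

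## 9 Related Work

Table 1 places our results among the known descriptions of program regularity.

| Constructs, with analytic primitives | Regularity | Source |
|---|---|---|
| Branching | PAP | [16] |
| Branching, higher-order functions, recursion | PAP where defined | [11] |
| Maximization, one layer of integration | Piecewise analytic | [4, 9] |
| Maximization, two layers of integration | Can be nowhere analytic; includes all Denjoy germs | This work |

*Table 1. Regularity of first-order programs.*

Sherman, Michel and Carbin [21] introduce λ_S and prove that its derivative towers are consistent with program values. Their theorem does not assert that the towers converge as power series, so it is unaffected by ours. Di Gianantonio, Edalat and Gutin [7] study a related language with integration, suprema and recursion. Mazza and Pagani [18] prove almost-everywhere correctness of automatic differentiation for a higher-order recursive language without integration.

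In optimization, Davis et al. [5] use o-minimality to prove convergence of the stochastic subgradient method. Bolte, Le and Pauwels [2] treat expectations of subanalytic data through the integration theorem of Cluckers and Miller [3]. Corollary 7.2 shows that a second layer of integration can leave every o-minimal structure with analytic cell decomposition. In exact real computation, Kawamura et al. [13] and Konečný and Neumann [15] relate the cost of integration and maximization to polynomial and piecewise polynomial approximation.

It was known that $\mathbb R_{\mathrm{an,exp}}$ is not closed under integration, since it does not define the error function [8]. That example is analytic and lies in the Pfaffian closure. Kaiser [12] studies when parametric integrals remain definable in some o-minimal structure. Rolin, Speissegger and Wilkie [20] show that quasianalytic Denjoy–Carleman classes generate o-minimal structures, and they use this to obtain structures without analytic cell decomposition. In their work the nonanalytic functions are adjoined as primitives. Here they arise by integrating elementary or analytic data. We know of no earlier result of this kind.

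Integral representations of Denjoy-type functions appear in Écalle's theory of cohesive functions [10], and in Beurling's summation method as extended by Kiro [14]. Those representations use functions on unbounded domains with growth conditions. Theorem 6.2 needs only a function analytic near a compact box, and this is what makes it a statement about programs and definability.

Several of our tools are classical. The program `ex` uses the convex duality between entropy and the exponential. Lemma 5.1 is a central-term estimate for an entire series. The use of the two-constants theorem in Proposition 5.2 follows Bernstein's method for separately analytic functions [1].

## 10 Conclusion

Piecewise analyticity survives maximization and one layer of integration, and it fails at the second layer. The failure already occurs for the expectation of a logistic unit under a Weibull distribution. With arbitrary analytic primitives, two layers generate every germ in Denjoy's class. A semantics for differentiable programs with these constructs must therefore accommodate derivative towers that determine a function locally even though their power series diverge everywhere.
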